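\documentclass[fleqn,10pt]{article}
\usepackage[a4paper,left=3cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\bm{e}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\stress}{\operatorname{Stress}}
\newcommand{\REE}{\operatorname{REE}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Stress-Minimizing Hyperbolic Network Embeddings\\ with an Optimal Number of Landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many landmarks are needed to embed an arbitrary network, or any finite metric, into hyperbolic space with nearly minimal stress. We introduce L-refit (landmarked residual fitting), which uses only the distances to $l$ landmarks and returns an embedding whose expected relative error exceeds the global minimum by at most $C/\sqrt{l}$. The constant $C$ does not depend on the data, the number of nodes, the dimension or the curvature. For fixed $l$ the runtime is linear in the number of nodes, so that L-refit is a linear-time additive approximation scheme for hyperbolic stress minimization. The rate $1/\sqrt l$ is optimal, already for trees in the hyperbolic plane, and even among methods that read the same number of distances adaptively. For small-world networks we also bound the excess error, measured in hops, independently of the diameter.
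\end{abstract}

\section{Introduction}
The distance matrix of a network with millions of nodes is too large to compute. The hyperbolic embedding methods \texttt{Rigel} \cite{Rigel}, \texttt{HyPy} \cite{HyPy} and \texttt{L-hydra} \cite{KN} therefore work with the distances to a few landmark nodes. Keller-Ressel and Nargang \cite{KN} gave a first justification of this practice: if the data are \emph{exactly} the distances of points in $d$-dimensional hyperbolic space, then $d+1$ landmarks in general position recover all points. Real networks are not of this form. Their quality of fit is measured by the least-squares error, or \emph{stress}, and none of the three methods is guaranteed to come close to its minimum. Two questions remain. Does a bounded number of landmarks carry enough information to find a nearly optimal embedding of an arbitrary network? If so, can this embedding be found in linear time?

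Here, we answer both questions affirmatively and determine the number of landmarks up to a constant factor. To come within $\varepsilon$ of the smallest possible relative embedding error, $\Theta(\varepsilon^{-2})$ landmarks are sufficient and, in the worst case, necessary, in every dimension $d\ge2$ and at every negative curvature (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound holds for data that are arbitrarily close to being exactly hyperbolic. The same number of landmarks suffices to estimate the stress of all relevant embeddings, in all dimensions and curvatures at once (Theorem~\ref{thm:uniform}). Finally, in Section~\ref{sec:small} we treat small-world networks, for which negative curvature allows us to replace the size of the distances in the error bound by their spread.

\section{Background}
Throughout, $C$ and $c$ denote positive absolute constants whose values may change, and $\poly(l)$ denotes a quantity bounded by $Cl^C$. Runtimes count operations on real numbers, including elementary functions and integer parts.

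\subsection{Hyperbolic space}
Let $\cH_d$ be the hyperboloid model, with the distance $\dist$ of curvature $-\kappa$. Dividing all distances by $r$ is the same as replacing $\kappa$ by $\kappa r^2$. We fix a base point $\ee$ and describe $x\in\cH_d$ by its \emph{height} $h(x)=\dist(\ee,x)$ and its \emph{direction} $\theta\in S^{d-1}$. For two directions we call $|\theta-\theta'|$ their \emph{chord} and $u=2\log(2/|\theta-\theta'|)\in[0,\infty]$ their \emph{depth}. With $\tau=\sqrt\kappa$, the law of cosines has the two equivalent forms
\begin{align}
\sinh^2(\tau\dist/2)&=\sinh^2(\tau(h-h')/2)+\tfrac14\sinh(\tau h)\sinh(\tau h')\,|\theta-\theta'|^2,\label{eq:sinh}\\
\cosh(\tau\dist)&=(1-e^{-u})\cosh(\tau(h-h'))+e^{-u}\cosh(\tau(h+h')).\label{eq:cosh}
\end{align}
Since $e^t/2\le\cosh t\le e^t$ for $t\ge0$, and $\dist\ge|h-h'|$, it follows that
\begin{equation}\label{eq:coarse}
\dist=\max\{|h-h'|,\ h+h'-u/\tau\}+O(1/\tau).
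\end{equation}
We use two further classical facts. The first is the four-point condition \cite[Ch.~III.H]{BH}
\begin{equation}\label{eq:four}
\dist(x,y)+\dist(z,w)\le\max\{\dist(x,z)+\dist(y,w),\ \dist(x,w)+\dist(y,z)\}+C/\tau .
\end{equation}
The second is that hyperbolic distance is of negative type \cite{FH}. That is, for any $x_1,\dots,x_n\in\cH_d$ there are Euclidean vectors $z_1,\dots,z_n$ with
\begin{equation}\label{eq:neg}
|z_i|^2=h(x_i),\qquad |z_i-z_j|^2=\dist(x_i,x_j).
\end{equation}

\subsection{Embedding of distances and networks}
Let $D=[d_{ij}]$ be a metric on $V=\{1,\dots,n\}$, $n\ge2$, such as the shortest-path metric of a connected graph. For a configuration $X=(x_1,\dots,x_n)$ in $\cH_d$ we write $K(X)=[\dist(x_i,x_j)]$ and define the stress and the (scale-invariant) relative embedding error by
\[
\stress(X)=\|D-K(X)\|_F,\qquad \REE(X)=\stress(X)/\|D\|_F .
\]
Their minima for given $d$ and $\kappa$ are denoted by $\stress^*$ and $\REE^*$.

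Stress minimization is a non-convex problem. In Euclidean space, additive approximation schemes were given by Demaine et al.\ \cite{DHKLU} for the related Kamada--Kawai objective, and by Anderson, Bakshi and Hopkins \cite{ABH} for stress. The latter scheme accepts non-metric input with $B$-bit entries and has excess squared stress $\varepsilon\|D\|_F^2$ in time $B^{\poly(d,1/\varepsilon)}\poly(n)$. Both schemes use the full matrix $D$. Both also discretize the target space, which cannot be done directly in $\cH_d$, where the size of a net grows exponentially with the radius.

\subsection{Landmark-based embeddings}
A method \emph{uses $l$ landmarks} if it reads at most $l$ rows of $D$. For an unweighted graph with edge set $E$, these rows cost $O(l|E|)$ operations. Landmarks were brought into Euclidean multidimensional scaling in \cite{dST}, and perturbation bounds that depend on the conditioning of the landmarks are given in \cite{AJP}. Kleinberg, Slivkins and Wexler \cite{KSW} obtain distortion bounds for most pairs from a bounded number of landmarks. Low-rank approximations of distance matrices can be computed from few entries \cite{IVWW,BCW}, but they are not embeddings. None of these results compares an embedding with the minimizer of stress.

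Generalization bounds for hyperbolic embeddings, such as \cite{Suzuki}, concern independently sampled pairs. Landmark rows behave differently, since an embedding can fit them and fail on nearly all other pairs. Consider a star. All non-landmark leaves have the same distances to the landmarks. Hence \texttt{L-hydra}, like any rule that places a node by a deterministic function of these distances, maps them to one point and has $\REE\ge1-(l+2)/n$. Yet $\REE^*\to0$ as $\kappa\to\infty$ for every tree and every $d\ge2$, cf.\ \cite{Sarkar}.

\subsection{Stress minimization with landmarks}
Our method does not triangulate. It uses the landmarks to estimate the stress functional, and rests on three observations:
\begin{itemize}
\item By \eqref{eq:neg} and Grothendieck's inequality, it suffices to know $D$ in cut norm, whatever the dimension and curvature. This use of Grothendieck's inequality is familiar from max-norm learning \cite{SS}.
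\item A regularized CUR decomposition (cf.\ \cite{DMM}) from $m$ random rows has a cut-norm error of order $m^{-1/2}$ times the Frobenius norm. We apply it to the \emph{residual} of the current embedding and double $m$ in each round, in the spirit of variance reduction \cite{JZ}. The analysis uses the sampling of zonoids \cite{BLM} and symmetrization, which was applied to the cut norm in \cite{RV}.
\item Every configuration in a hyperbolic ball can be imitated, on average over pairs, within a fixed finite set whose size does not depend on the radius, dimension or curvature. The estimated stress can then be minimized by the exhaustive sampling method of \cite{GGR}.
\end{itemize}
The distribution from which we draw landmarks is essentially that of \cite{IVWW}.

\section{The landmarked refitting algorithm}
\subsection{Formulation of the embedding problem}\label{sec:form}
Choose a first landmark $o\in V$ uniformly at random and set
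\begin{equation}\label{eq:weights}
r_i=d_{oi},\qquad \bar r^2=\frac1n\sum_i r_i^2,\qquad w_i=r_i+\bar r .
\end{equation}
Note that $n^2\,\EE\bar r^2=\|D\|_F^2$. We change the unit of length so that $\bar r=1$. Then $d_{ij}\le r_i+r_j\le w_iw_j$ and $\sum_iw_i^2\le4n$. A configuration is \emph{admissible} if $h(x_i)\le10w_i$ for all $i$. Nothing is lost by this restriction:

\begin{lem}\label{lem:adm}
Let $U=V$ or $U=\{i:r_i\le\sqrt l\}$. For every configuration indexed by $U$ there is an admissible one whose stress on $U\times U$ is not larger.
\end{lem}
\begin{proof}
Write $\rms$ for the root mean square over $U$. We have $\rms(r)\le1$. Hence row $i$ of $D$ has $\rms$ at most $w_i$, and the restriction of $D$ to $U$ has Frobenius norm at most $2|U|$. If $\|K(X)\|_F>4|U|$, then placing all points at $\ee$ is an improvement. Otherwise some row of $K(X)$ has $\rms$ at most $4$, and after an isometry the heights satisfy $\rms(h)\le4$.

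Suppose that $h(x_i)>10w_i$. Then row $i$ of $D-K(X)$ has $\rms$ at least $h(x_i)-4-w_i>5w_i$. After moving $x_i$ to $\ee$ it has $\rms$ at most $4+w_i\le5w_i$. This move decreases both the stress and $\rms(h)$, and we repeat it until the configuration is admissible.
\end{proof}

We are led to the following \emph{normalized problem}. Given are a finite set $U$, weights $1\le w_i\le1+\sqrt l$, a symmetric matrix $D$ with $0\le d_{ij}\le w_iw_j$, and bounds $0\le h^-\le h_i^+\le10w_i$. The task is to minimize $\|D-K(X)\|_F$ over the \emph{feasible} configurations, that is, those with $h^-\le h(x_i)\le h_i^+$ for all $i\in U$.

Put $Z=\sum_{i\in U}w_i^2$ and $\mu_i=w_i^2/Z$. For matrices indexed by $U$ we write $\tilde A_{ij}=A_{ij}/(w_iw_j)$ and
\[
\langle A,B\rangle=\sum_{i,j}\mu_i\mu_jA_{ij}B_{ij},\qquad \|A\|^2=\langle A,A\rangle,\qquad
\|A\|_\square=\max_{f,g\in[-1,1]^U}\langle A,fg^\top\rangle .
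\]
Thus $\|A\|_F=Z\|\tilde A\|$. Let $\cN$ be the compact set of matrices $[|z_i-z_j|^2]$, where the $z_i$ are Euclidean vectors with $|z_i|^2\le10w_i$. By \eqref{eq:neg}, it contains $K(X)$ for every admissible $X$, in every dimension and curvature.

\begin{lem}\label{lem:groth}
If $K\in\cN$, then $0\le\tilde K_{ij}\le40$, and $|\langle A,\tilde K\rangle|\le80\|A\|_\square$ for every matrix $A$.
\end{lem}
\begin{proof}
We have $K_{ij}=a_i\cdot b_j$ for
\[
a_i=\big(|z_i|^2/\sqrt{10},\ \sqrt{10},\ \sqrt2z_i\big),\qquad b_j=\big(\sqrt{10},\ |z_j|^2/\sqrt{10},\ -\sqrt2z_j\big),
\]
and $|a_i|^2=|b_i|^2\le10w_i^2+10+20w_i\le40w_i^2$. This gives the first claim. Grothendieck's inequality \cite{Pisier} states that $|\sum\mu_i\mu_jA_{ij}\,a_i'\cdot b_j'|\le2\|A\|_\square$ for all vectors $a_i',b_j'$ of norm at most one, which gives the second.
\end{proof}

\subsection{Solving the embedding problem}
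Let $R$ be a symmetric matrix with entries in $[-40,40]$. Draw $3m$ independent landmarks $s_a,t_a,t_a'$ ($a=1,\dots,m$) from $\mu$ and set
\[
W=\frac1m[R_{s_at_b}]_{a,b},\qquad \hat\rho^2=\frac1m\sum_a\sum_j\mu_jR_{t_a'j}^2,\qquad \lambda^2=\frac{\hat\rho^2}m+\frac{1600}{m^2}.
\]
Our estimate of $R$, which depends only on the rows of these landmarks, is
\begin{equation}\label{eq:cur}
\hat R_{ij}=\frac1m\sum_{a,b}R_{it_b}\,\big[(W^\top W+\lambda^2I)^{-1}W^\top\big]_{ba}\,R_{s_aj}.
\end{equation}
Algorithm~\ref{algo} applies this estimate repeatedly. Its matrices are never stored in full; entries are evaluated when needed. It uses at most $1+3(2^{T+1}-2)\le l$ landmarks, all of which can be drawn as soon as the first row is known. For $l<12$ we simply place all points at $\ee$.

\begin{algorithm}[ht]
\caption{\texttt{L-refit}$(D,d,\kappa,l)$}\label{algo}
\begin{description}
\item[Input] Access to the rows of a metric $D$, dimension $d\ge1$, curvature $-\kappa$, and $l\ge12$.
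\item[Step 1] Draw $o$, compute \eqref{eq:weights} and rescale to $\bar r=1$. Set up the normalized problem with $U=\{i:r_i\le\sqrt l\}$, $h^-=0$ and $h_i^+=10w_i$.
\item[Step 2] Set $K_0=0$ and $T=\lfloor\log_2(l/6)\rfloor$. For $k=1,\dots,T$:
\begin{itemize}
\item[(a)] Apply \eqref{eq:cur} with $m=2^k$ and new landmarks to $R=\tilde D-\tilde K_{k-1}$. Set $M=\tilde K_{k-1}+\hat R$.
\item[(b)] By Lemma~\ref{lem:solve}, find a feasible $X_k$ that minimizes $\|M-\tilde K(X)\|^2$ up to an expected additive error $1/l$. Set $K_k=K(X_k)$.
\end{itemize}
\item[Step 3] Place each $i\notin U$ at height $r_i$ in a fixed direction.
\item[Return] The configuration $\hat X$ formed by $X_T$ and the points of Step 3.
\end{description}
\end{algorithm}

\subsection{Theoretical properties}
We first state the three results on general metrics and then turn to their proofs.

\begin{thm}[Near-Optimal Embedding]\label{thm:upper}
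For every metric $D$ on $n$ points and all $d\ge1$, $\kappa>0$ and $l\ge1$, \texttt{L-refit} uses at most $l$ landmarks, runs in time $n\poly(l)+2^{\poly(l)}$, and returns a configuration $\hat X$ in $\cH_d$ with
\[
\big(\EE\,\REE(\hat X)^2\big)^{1/2}\le\REE^*+\frac{C}{\sqrt l}.
\]
\end{thm}

\begin{thm}[Lower Bound]\label{thm:lower}
For all $l\ge1$ and $n\ge Cl$ there is a random unweighted tree on $n$ nodes, with distance matrix $D$, such that:
\begin{itemize}
\item[(a)] Every randomized algorithm that adaptively reads at most $nl$ entries of $D$ and returns a matrix $K$ has $\EE\big[\|D-K\|_F/\|D\|_F\big]\ge c/\sqrt l$.
\item[(b)] For every $d\ge2$, $\REE^*\to0$ as $\kappa\to\infty$, uniformly over the possible trees.
\end{itemize}
\end{thm}

Instead of increasing $\kappa$ in (b), we may lengthen all edges. Hence, for each fixed $d\ge2$ and $\kappa>0$, the number of landmarks needed to guarantee $\EE\,\REE\le\REE^*+\varepsilon$ on all metrics is $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$. This remains true if $\REE^*$ is promised to be smaller than any given positive number.

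\begin{thm}[Uniform Estimation of Stress]\label{thm:uniform}
For $l\ge12$, the landmark rows read by \texttt{L-refit} determine a functional $\hat S$ such that
\[
\EE\sup_{d,\kappa,X}\big|\hat S(X)-\stress(X)\big|\le C\|D\|_F/\sqrt l ,
\]
where $X$ runs over all admissible configurations in all dimensions and curvatures.
\end{thm}

By Lemma~\ref{lem:adm}, dimension and curvature can therefore be selected without further landmarks. The proofs of Theorems~\ref{thm:upper} and~\ref{thm:uniform} are based on two lemmas.

\begin{lem}\label{lem:cut}
With $\rho=\|R\|$, the estimate \eqref{eq:cur} satisfies $\EE\|R-\hat R\|_\square\le36\rho/\sqrt m+40/m$. Moreover, $|\hat R_{ij}|\le20m$.
\end{lem}
\begin{proof}
Let $\phi$ map $U$ into a Euclidean space, and let $i_1,\dots,i_m$ be independent with law $\mu$. Symmetrization and the contraction principle \cite[Lemma~6.3, Theorem~4.12]{LT} each cost a factor of two in $L^2$. With independent random signs $\epsilon_a$ they give
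\begin{equation}\label{eq:rad}
\EE\sup_{|v|\le1}\Big|\sum_i\mu_i|\phi(i)\cdot v|-\frac1m\sum_a|\phi(i_a)\cdot v|\Big|^2
\le16\,\EE\Big|\frac1m\sum_a\epsilon_a\phi(i_a)\Big|^2=\frac{16}m\sum_i\mu_i|\phi(i)|^2 .
\end{equation}
Give $\RR^m$ the norm $|v|^2=\frac1m\sum v_a^2$ and the corresponding inner product. We apply \eqref{eq:rad} twice.
\begin{itemize}
\item Given $(s_a)$, take $\phi(j)=(R_{s_aj})_a\in\RR^m$ and the sample $(t_b)$. Call the supremum $\zeta$. Then $\EE\zeta^2\le16\rho^2/m$.
\item Given $(t_b)$, take $\psi(i)=(R_{i\cdot},(R_{it_b})_b)\in L^2(\mu)\oplus\RR^m$ and the sample $(s_a)$. Call the supremum $\xi$. Then $\EE\xi^2\le32\rho^2/m$.
\end{itemize}
Fix $g\in[-1,1]^U$, write $(Rg)_i=\sum_j\mu_jR_{ij}g_j$, and let $y=((Rg)_{s_a})_a=\sum_j\mu_jg_j\phi(j)$. The convex set $W[-1,1]^m$ has the support function $v\mapsto\frac1m\sum_b|\phi(t_b)\cdot v|$, while $y\cdot v\le\sum_j\mu_j|\phi(j)\cdot v|$. By separation, $y$ has distance at most $\zeta$ from this set. The vector $\alpha=(W^\top W+\lambda^2I)^{-1}W^\top y$ minimizes $|W\alpha-y|^2+\lambda^2|\alpha|^2$, and hence
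\[
|W\alpha-y|^2+\lambda^2|\alpha|^2\le\zeta^2+\lambda^2 .
\]
Now $(Rg-\hat Rg)_i=\psi(i)\cdot(g,-\alpha)$, and at $i=s_a$ this equals $(y-W\alpha)_a$. By the definition of $\xi$,
\[
\sum_i\mu_i|(Rg-\hat Rg)_i|\le|y-W\alpha|+\xi\sqrt{1+|\alpha|^2}\le\zeta+\lambda+\sqrt2\,\xi+\xi\zeta/\lambda .
\]
The right side does not depend on $g$, so it bounds $\|R-\hat R\|_\square$.

We may assume $\rho>0$. Clearly $\EE\lambda\le\rho/\sqrt m+40/m$. Furthermore $\lambda^2=1600m^{-2}(1+\sum_aY_a)$ with independent $Y_a\in[0,1]$ of mean $p=\rho^2/1600$. By convexity,
\[
\EE\frac1{1+\sum_aY_a}=\int_0^1\EE\,t^{\sum_aY_a}\,dt\le\int_0^1(1-p+pt)^m\,dt\le\frac1{mp},
\]
so $\EE\lambda^{-1}\le\sqrt m/\rho$. As $\lambda$ is independent of $(\xi,\zeta)$, the expected error is at most $(4+1+8+23)\rho/\sqrt m+40/m$. Finally, the middle matrix in \eqref{eq:cur} has operator norm at most $1/(2\lambda)\le m/80$, which gives $|\hat R_{ij}|\le20m$.
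\end{proof}

\begin{lem}\label{lem:rounds}
Let $\cK\subset\cN$ be compact with $0\in\cK$, and let $\eta=\min_{K\in\cK}\|\tilde D-\tilde K\|$. Run Step 2, choosing in each round a $K_k\in\cK$ that minimizes $\|M-\tilde K\|^2$ over $\cK$ up to an expected error $1/l$. Then
\[
e_k:=\big(\EE\|\tilde D-\tilde K_k\|^2\big)^{1/2}\le\eta+C2^{-k/2},\qquad k=0,\dots,T.
\]
In particular, for every normalized problem Step 2 returns a feasible $X_T$ with
\begin{equation}\label{eq:core}
\big(\EE\|D-K(X_T)\|_F^2\big)^{1/2}\le\min_{X\text{ feasible}}\|D-K(X)\|_F+CZ/\sqrt l .
\end{equation}
\end{lem}
\begin{proof}
Let $K^*$ attain $\eta$. In round $k$ we have $\tilde D-M=R-\hat R$, and therefore
\[
\|\tilde D-\tilde K_k\|^2-\eta^2=\|M-\tilde K_k\|^2-\|M-\tilde K^*\|^2+2\langle R-\hat R,\tilde K^*-\tilde K_k\rangle .
\]
By Lemma~\ref{lem:groth}, $R$ has entries in $[-40,40]$ and the last term is at most $320\|R-\hat R\|_\square$. We apply Lemma~\ref{lem:cut} conditionally on the earlier rounds. With $m=2^k\le l$ and $C_1=13000$ this gives
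\[
e_k^2\le\eta^2+C_1e_{k-1}/\sqrt m+C_1/m .
\]
We show by induction that $e_k\le\eta+2C_1/\sqrt m$. For $k=0$ we have $e_0\le1$. If the claim holds for $k-1$, then $e_{k-1}\le\eta+3C_1/\sqrt m$, and so $e_k^2\le\eta^2+C_1\eta/\sqrt m+4C_1^2/m\le(\eta+2C_1/\sqrt m)^2$. Inequality \eqref{eq:core} follows from $2^T>l/12$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
The case $l<12$ is trivial. Condition on $o$ and let $\bar r=1$. By Lemma~\ref{lem:adm}, the minimum in \eqref{eq:core} is at most $\stress^*$, and $Z\le4n$. At most $n/l$ nodes lie outside $U$. For such a node $i$ and any $j\in V$,
\[
|d_{ij}-\dist(\hat x_i,\hat x_j)|\le|d_{ij}-r_i|+|r_i-\dist(\hat x_i,\hat x_j)|\le r_j+h(\hat x_j)\le11w_j .
\]
These pairs add at most $2(n/l)\cdot121\cdot4n$ to the squared stress. In the original unit of length we obtain
\[
\big(\EE[\stress(\hat X)^2\mid o]\big)^{1/2}\le\stress^*+Cn\bar r/\sqrt l .
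\]
Minkowski's inequality and $n^2\EE\bar r^2=\|D\|_F^2$ give the error bound. The runtime follows from Lemma~\ref{lem:solve} below.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:uniform}]
Condition on $o$ and let $\bar r=1$. Run Step 2 with exact minimization over $\cK=\cN$. With $R$, $\hat R$ and $\hat\rho$ from the last round, define for $K\in\cN$
\[
Q(K)=\hat\rho^2+2\langle\hat R,\tilde K_{T-1}-\tilde K\rangle+\|\tilde K_{T-1}-\tilde K\|^2 .
\]
Replacing $\hat\rho$ and $\hat R$ by $\rho=\|R\|$ and $R$ turns this into $\|\tilde D-\tilde K\|^2$. So the two quantities differ by at most $\Gamma=|\hat\rho^2-\rho^2|+320\|R-\hat R\|_\square$, for all $K\in\cN$. Given $R$, the estimate $\hat\rho^2$ has mean $\rho^2$ and variance at most $1600\rho^2/m$. Lemmas~\ref{lem:cut} and~\ref{lem:rounds} therefore give $\EE\Gamma\le C(\eta/\sqrt l+1/l)$. As $\|\tilde D-\tilde K\|\ge\eta$,
\[
\big|\sqrt{Q(K)_+}-\|\tilde D-\tilde K\|\big|\le\min\{\Gamma/\eta,\sqrt\Gamma\}.
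\]
The right side has expectation at most $C/\sqrt l$: use the first term if $\eta\ge1/\sqrt l$, and the second otherwise. Thus $Z\sqrt{Q(K)_+}$ estimates the stress on $U\times U$ with uniform error $Cn/\sqrt l$ in expectation.

For the remaining pairs we replace $d_{ij}$ by $\max\{r_i,r_j\}$. This changes $d_{ij}$ by at most $\min\{r_i,r_j\}$, and hence changes $D$ by at most $(2n^2/l)^{1/2}$ in Frobenius norm. We may therefore take
\[
\hat S(X)^2=Z^2\,Q\big(K(X)|_{U\times U}\big)_++\sum_{(i,j)\notin U\times U}\big(\max\{r_i,r_j\}-\dist(x_i,x_j)\big)^2 ,
\]
return to the original unit of length, and average over $o$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
We adapt the usual lower bound for clustering by same-cluster queries, cf.\ \cite{MS}. Join a root to $k=8(16l+1)$ hubs. Attach each of the other $n'=n-k-1$ nodes, the leaves, to an independent uniformly random hub, its \emph{label}. Since $n\ge Cl$, we may assume $n'\ge n/2$ and $n'-1\ge32k$.

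For (b), place the root at $\ee\in\cH_2$ and hub $a$ at height $1$ and angle $2\pi a/k$. Place leaf $i$ with label $a$ at height $2$ and angle $2\pi a/k+ie^{-\sqrt\kappa}$. By \eqref{eq:coarse}, all distances converge to those of the tree.

For (a), we may assume that the algorithm is deterministic. Call a leaf \emph{busy} if it occurs in more than $16l$ queries. At most $2nl/(16l)\le n'/4$ leaves are busy. Fix a leaf $i$ and the labels of all other leaves. A query involving $i$ can then only test whether the label of $i$ has one particular value. Consider the reference run in which all such tests fail, stopped before the $(16l+1)$-st query involving $i$. It tests at most $16l$ labels. If the label of $i$ is not among them and $i$ is not busy, then the true run coincides with the reference run and has the same output.

Let $n_a$ be the number of other leaves with label $a$. The versions of row $i$ of $D$ for two labels $a\ne b$ have Euclidean distance at least $2\sqrt{n_a+n_b}\ge\sqrt{n_a}+\sqrt{n_b}$. So there is at most one exceptional label $a$ for which row $i$ of the reference output has squared error less than $n_a$. The label of $i$ is tested or exceptional with probability at most $(16l+1)/k=1/8$. By Chebyshev's inequality, fewer than $\nu=(n'-1)/(2k)$ other leaves share the label of $i$ with probability at most $1/8$.

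It follows that the number $Y\le n'$ of leaves whose row has squared error at least $\nu$ satisfies $\EE Y\ge n'/2$. Hence $\EE\|D-K\|_F\ge\sqrt\nu\,\EE Y/\sqrt{n'}\ge cn/\sqrt l$, while $\|D\|_F\le4n$.
\end{proof}

\subsection{Implementation in linear time}
It remains to carry out Step 2(b). The first case in the proof of the next lemma follows the dimension reduction of Benjamini and Makarychev \cite{BM}.

\begin{lem}\label{lem:palette}
For all $d\ge1$, $\kappa>0$, $H>0$ and integers $q\ge2$, one can construct in time $2^{\poly(q)}$ a set $\Theta\subset S^{d-1}$ of size $2^{\poly(q)}$, supported on the first $\min\{d,q^3\}$ coordinates, with the following property. There is a random map $\pi:S^{d-1}\to\Theta$ such that for all $\theta,\theta'$ and all $h,h'\le H$
\[
\EE\big|\dist\big((h,\pi\theta),(h',\pi\theta')\big)-\dist\big((h,\theta),(h',\theta')\big)\big|\le CH/q .
\]
\end{lem}
\begin{proof}
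For $d=1$ take $\Theta=S^0$. Let $d\ge2$, rescale to $H=1$, and put $\tau=\sqrt\kappa$. All distances are at most $2$, so events of probability $O(1/q)$ can be ignored. For fixed $h,h'$, let $F(\chi)$ be the distance as a function of the chord $\chi=|\theta-\theta'|$. We may assume $\chi>0$.

\emph{Case $\tau\le q^2$.} By \eqref{eq:sinh} and the concavity of $\operatorname{arsinh}$, the function $F$ is nondecreasing, is $e^\tau$-Lipschitz, and satisfies $F(t\chi)\le tF(\chi)$ for $t\ge1$. If $d>q^3$, first map $\theta$ to $G\theta/|G\theta|$, where $G$ is a $q^3\times d$ matrix of independent centered Gaussians with variance $q^{-3}$. The restriction of the form $G^\top G-I$ to a plane containing $\theta,\theta'$ has expected squared Frobenius norm $6/q^3$. So its norm is at most $1/q$ with probability at least $1-6/q$. In this event the angle, the chord and hence $F$ change by a factor $1+O(1/q)$. Then round to an $(e^{-q^2}/q)$-net $\Theta$ of the unit sphere in dimension $\min\{d,q^3\}$, obtained by normalizing the points of a grid.

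\emph{Case $\tau>q^2$.} Put $\Lambda=e^{\tau/q}\ge e^q$. By \eqref{eq:coarse}, $F$ changes by $O(1/q)$ whenever $\max\{\chi,\Lambda^{-q}\}$ changes by a factor $\Lambda^{O(1)}$. Let $\Theta$ consist of the directions in the first coordinate plane with angles $\sum_{t=1}^qa_t\Lambda^{-t}$, where $a_t\in\{0,\dots,q-1\}$. Two such directions whose digits first differ at position $t$ have chord $\Lambda^{-t+O(1)}$. Choose independently a standard Gaussian vector $g$, a uniform $\beta\in[0,1]$, and uniformly random functions $f_t:\mathbb Z\to\{0,\dots,q-1\}$. Let $\pi\theta$ have the digits
\[
a_t=f_t\big(\lfloor\Lambda^t\,g\cdot\theta+\beta\rfloor\big).
\]
With probability $1-O(1/q)$, the number $z=|g\cdot(\theta-\theta')|$ satisfies $\chi/q\le z\le q\chi\le\Lambda$. Let $t_0$ be the least positive integer with $\Lambda^{t_0}z\ge1$, so that $\chi=\Lambda^{-t_0+O(1)}$. The integer parts for $\theta$ and $\theta'$ agree for all $t\le t_0-2$, except with probability $\sum_{t\le t_0-2}\Lambda^tz\le2/\Lambda$. They differ for $t=t_0$, and if $t_0\le q$ the digits at this position differ with probability $1-1/q$. So with probability $1-O(1/q)$ we have $\max\{\chi,\Lambda^{-q}\}=\Lambda^{-\min\{t_0,q\}+O(1)}$ both before and after applying $\pi$.
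\end{proof}

\begin{lem}\label{lem:solve}
For every normalized problem, Step 2(b) can be carried out in time $|U|\poly(l)+2^{\poly(l)}$.
\end{lem}
\begin{proof}
Let $N=|U|$ and $B_{ij}=w_iw_j(M_{ij}+M_{ji})/2$. By Lemmas~\ref{lem:groth} and~\ref{lem:cut}, $|B_{ij}|\le\poly(l)$, and each entry can be evaluated in time $\poly(l)$. Since $Z\ge N$, it suffices to minimize
\[
\Phi(X)=\frac1{N^2}\sum_{i,j}f_{ij}(x_i,x_j),\qquad f_{ij}(x,y)=(B_{ij}-\dist(x,y))^2,
\]
up to an expected error $1/l$. Let $H=10(1+\sqrt l)$. Let $P$ be the set of points with direction in $\Theta$ and height in $\{h^-,h^-+H/q,h^-+2H/q,\dots\}\cap[0,H]$. Rounding heights down and applying $\pi$ preserves feasibility. By Lemma~\ref{lem:palette}, for a suitable $q=\poly(l)$ we lose at most $1/(3l)$ by restricting all points to $P$ and rounding the $B_{ij}$ to multiples of $1/q$. Now $\log|P|\le\poly(l)$ and $0\le f_{ij}\le L$ with $L=\poly(l)$.

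This is a dense constraint satisfaction problem, which we treat as in \cite{GGR}; see also \cite{Yar}. Let $J$ and $s$ be sufficiently large polynomials in $l$. If $N<J$, try all configurations. Otherwise split $U$ into $J$ blocks of size at most $2N/J$, and draw independent samples $S_1,\dots,S_J$ of $s$ uniform nodes each. A \emph{guess} assigns a point $y_j\in P$ to each of the $Js$ sample entries. It defines a \emph{candidate}, in which node $i$ of block $a$ takes the first feasible $x\in P$ that minimizes $\sum_{j\in S_a}f_{ij}(x,y_j)$.

To see that some candidate is good, let $Y^0$ be an optimal feasible configuration in $P$. Obtain $Y^a$ from $Y^{a-1}$ by applying the above rule to block $a$, with the positions of $S_a$ in $Y^{a-1}$ as the guess. Then $Y^J$ is a candidate. The sample $S_a$ is independent of $Y^{a-1}$. By Hoeffding's maximal inequality it estimates $N^{-1}\sum_jf_{ij}(x,Y_j^{a-1})$, uniformly in $x\in P$, with expected error at most $\gamma=L\sqrt{\log(2|P|)/(2s)}$. So for each $i$ in block $a$ the move increases this average by at most $2\gamma$ in expectation. Moving the whole block simultaneously adds at most $2L/N^2$ to $\Phi$ for each ordered pair within the block. Summing over the blocks,
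\[
\EE\,\Phi(Y^J)\le\Phi(Y^0)+4\gamma+8L/J\le\Phi(Y^0)+1/(3l).
\]

There are $|P|^{Js}=2^{\poly(l)}$ candidates. We compare them on a new sample of $\poly(l)$ uniform pairs. By the same maximal inequality, selecting the best one on this sample loses at most $1/(3l)$ in expectation. Only the sampled nodes have to be placed, so the selection takes time $2^{\poly(l)}$. In the selected candidate, the position of $i$ depends only on its block $a$, on the rounded values $(B_{ij})_{j\in S_a}$, and on its number of feasible heights. We tabulate these $2^{\poly(l)}$ cases and then place each node in time $\poly(l)$.
\end{proof}

\begin{rem}
Only $\poly(l)$ coordinates of the output are non-zero, which is why $d$ does not appear in the runtime. Theorem~\ref{thm:upper} also holds in $\RR^d$ with the same proof, since Euclidean distance satisfies \eqref{eq:neg} and the first case of Lemma~\ref{lem:palette} applies to $F(\chi)^2=(h-h')^2+hh'\chi^2$. For metric input this improves the runtime of \cite{ABH} to one that is linear in $n$ and independent of $d$. We have not optimized constants, and because of the term $2^{\poly(l)}$ we do not propose Lemma~\ref{lem:solve} as a practical solver.
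\end{rem}

\section{Small-world networks}\label{sec:small}
In a small-world network most distances are close to a typical value $\Delta$, which grows with $n$. The excess root-mean-square error allowed by Theorem~\ref{thm:upper} is then of order $\Delta/\sqrt l$. In hyperbolic space the dependence on $\Delta$ can be removed.

\begin{thm}[Diameter-Free Embedding]\label{thm:small}
Let $D$ be a symmetric non-negative matrix with zero diagonal. Let $d\ge2$, $l\ge12$ and $\kappa,\Delta,\sigma>0$ be given, and let $D^\circ$ arise from $D$ by clipping its off-diagonal entries to $[\Delta-\sigma,\Delta+\sigma]$. From at most $l$ independent uniformly random landmarks one can compute, in time $n\poly(l)+2^{\poly(l)}$, a configuration $\hat X$ in $\cH_d$ with
\[
\EE\,\stress(\hat X)\le\stress^*+2\|D-D^\circ\|_F+Cn\,\frac{\sigma+\kappa^{-1/2}\log l}{\sqrt l}.
\]
\end{thm}

Suppose, for example, that for each $t>0$ at most a fraction $2e^{-t/\sigma_0}$ of the pairs $i\ne j$ has $|d_{ij}-\Delta|>t$. For $\sigma=\sigma_0\log l$ we have $\|D-D^\circ\|_F\le2n\sigma_0/\sqrt l$. The root-mean-square error is then within $C(\sigma_0+\kappa^{-1/2})\log l/\sqrt l$ hops of the optimum, whatever the size and diameter of the network. We do not know whether the logarithm is needed.

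For the proof we rescale to $\kappa=1$. By the triangle inequality we may replace $D$ by $D^\circ$, and we may then increase $\sigma$ so that $\sigma\ge1$. The idea is to shrink all distances by a common amount, solve the resulting problem, and push the solution radially outwards. The first lemma locates the optimal heights.

\begin{lem}\label{lem:shell}
There is an absolute constant $C_2\ge1$ such that every minimizer of stress satisfies, after an isometry, $|h(x_i)-\Delta/2|\le A:=C_2\sigma$ for all $i$.
\end{lem}
\begin{proof}
Put $y_i=h(x_i)-\Delta/2$, $\delta_{ii}=0$, and $\delta_{ij}=|\dist(x_i,x_j)-\Delta|$ for $i\ne j$. Let $x$ have height $\Delta/2$ and a direction that is uniform on a great circle. Its depth $u$ with any fixed direction satisfies $\EE u^2\le C$. By \eqref{eq:coarse} and the triangle inequality, for any point $x'$ of height $\Delta/2+y$,
\begin{equation}\label{eq:random}
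\EE(\dist(x,x')-\Delta)^2\le2y^2+C .
\end{equation}
Comparing the minimizer with $n$ independent copies of $x$ gives $\sum_{i,j}\delta_{ij}^2\le C\sigma^2n^2$. The triangle inequality and \eqref{eq:four}, applied to $x_i,\ee,x_a,x_b$, show that
\begin{equation}\label{eq:y}
y_i\ge-\delta_{ia}-|y_a|\quad(a\ne i),\qquad y_i\le\delta_{ab}+\delta_{ia}+\delta_{ib}+|y_a|+|y_b|+C\quad(a\ne b).
\end{equation}
By averaging, there are $a\ne b$ with $n\delta_{ab}^2+\sum_i(\delta_{ia}^2+\delta_{ib}^2)\le C\sigma^2n$. Move the midpoint of $x_a$ and $x_b$ to $\ee$. Then $|y_a|=|y_b|=\delta_{ab}/2$, and \eqref{eq:y} gives $\sum_iy_i^2\le C\sigma^2n$. Replacing a single $x_i$ by $x$ cannot decrease the stress, so \eqref{eq:random} yields $\sum_j\delta_{ij}^2\le C\sigma^2n$ for \emph{every} $i$. Averaging \eqref{eq:y} over all permitted $a$ and $b$ now gives $|y_i|\le C\sigma$.
\end{proof}

Pushing points outwards does not separate pairs with nearly equal directions. The second lemma separates them by a random perturbation, whose scale is itself random, at almost no cost to any pair.

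\begin{lem}\label{lem:jitter}
There is an absolute constant $L\ge3$ with the following property. Let $J=\lceil\log_2l\rceil$ and $u_*=4A+L(J+1)$. Any directions $\theta_1,\dots,\theta_n$ can be randomly perturbed so that, for every pair $i\ne j$ with old depth $u$ and new depth $\tilde u$, and every $b\in[-3A,3A]$,
\[
\EE(\tilde u+b)^2\le(\min\{u,u_*\}+b)^2+C\sigma/l .
\]
\end{lem}
\begin{proof}
Put $u_k=3A+Lk$ and $\chi_k=2e^{-u_k/2}\le1$. Draw one common level $k\in\{1,\dots,J\}$ with probabilities $p_k=2^{k-1}/(2^J-1)$. Then rotate each $\theta_i$ along a great circle through it, by an independent uniform angle in $[-\chi_k,\chi_k]$.

Fix a pair with old chord $\chi$ and new chord $\tilde\chi$, and write $\EE_k$ for expectation given the level. Let $v_k=\min\{u,u_k\}$ and $\epsilon_k=\min\{1,e^{(u-u_k)/2}\}=\min\{1,\chi_k/\chi\}$. We claim that
\begin{equation}\label{eq:jit}
\EE_k(\tilde u-v_k)^2\le C\epsilon_k^2 .
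\end{equation}
Indeed, $|\tilde\chi-\chi|\le2\chi_k$. If $\chi\ge4\chi_k$, then $v_k=u$ and $|\tilde u-u|\le8\epsilon_k$. If $\chi<4\chi_k$, then $\epsilon_k\ge1/4$, $|v_k-u_k|\le2\log4$ and $\tilde\chi\le6\chi_k$. Conditioning on one of the two rotations shows that $\tilde\chi\le t\chi_k$ has probability at most $Ct$. Hence $\EE_k\log^2(\tilde\chi/\chi_k)\le C$, and \eqref{eq:jit} follows.

Let $z=|\min\{u,u_*\}+b|$. Since $u_k+b\ge0$ and $u_k\le u_*$, we have $|v_k+b|\le z$ for all $k\le J$. By \eqref{eq:jit} and Minkowski's inequality,
\begin{equation}\label{eq:levels}
\EE(\tilde u+b)^2\le\sum_kp_k(v_k+b)^2+C_3(z+1)\sum_kp_k\epsilon_k ,
\end{equation}
where $C_3$ does not depend on $L$. We take $L=\max\{3,24C_3\}$, so that $e^{-L/2}\le1/4$.

If $u<u_2$, then $z\le C\sigma$ and $\sum_kp_k\epsilon_k\le5p_1\le10/l$, which proves the assertion. Otherwise let $t\le J$ be maximal with $u_{t+1}\le u$. Then $0\le v_t+b\le z-L$, so the first sum in \eqref{eq:levels} is at most $z^2-p_tLz$. The levels $k\le t+2$ contribute at most $8p_t$ to the second sum. The higher levels have $\epsilon_k\le4^{t+2-k}$ and contribute at most $4p_t$. Since $z\ge1$, the right side of \eqref{eq:levels} is at most $z^2+p_tz(24C_3-L)\le z^2$.
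\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:small}]
Let $\Delta'=\min\{\Delta,2u_*\}$, and obtain $D'$ by subtracting $\Delta-\Delta'$ from the off-diagonal entries of $D$. Call a configuration feasible if all its heights are within $A$ of $\Delta'/2$. With $\Delta'+A\le C(\sigma+\log l)$ as the unit of length, fitting $D'$ is a normalized problem with $U=V$ and $w_i=1$. Its landmarks are uniform. By \eqref{eq:core} and Lemma~\ref{lem:solve}, Step 2 finds within the stated time a feasible $X'$ with
\begin{equation}\label{eq:reduced}
\EE\|D'-K(X')\|_F\le\min_{X\text{ feasible}}\|D'-K(X)\|_F+Cn(\sigma+\log l)/\sqrt l .
\end{equation}
If $\Delta'=\Delta$, we return $X'$ and conclude by Lemma~\ref{lem:shell}.

Now let $\Delta>\Delta'=2u_*$. Fix $i\ne j$ and $y_i,y_j\in[-A,A]$, and put $b=d_{ij}-\Delta-y_i-y_j\in[-3A,3A]$. For $t\ge\Delta'$ consider two points with heights $t/2+y_i$ and $t/2+y_j$ and with depth $u$. Let $\err_t(u)$ be the target value $d_{ij}-\Delta+t$ minus their distance. We claim that
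\begin{equation}\label{eq:sandwich}
\min\{u,u_*\}+b-1/l\le\err_{\Delta'}(u)\le\err_\Delta(u)\le u+b .
\end{equation}
By the triangle inequality, $\err_t(u)$ is nondecreasing in $t$. By \eqref{eq:cosh}, it tends to $u+b$ as $t\to\infty$ and is nondecreasing in $u$. It remains to check the first inequality for $u\le u_*$. There \eqref{eq:cosh} gives $e^{\dist}\le e^{\Delta'+y_i+y_j-u}+3e^{2A}$, and hence $\err_{\Delta'}(u)\ge u+b-3e^{4A-u_*}\ge u+b-1/l$.

For $u\le u_*$, all terms in \eqref{eq:sandwich} are within $1/l$ of each other. For $u>u_*$, they are all non-negative. In both cases
\begin{align}
|\err_{\Delta'}(u)|&\le|\err_\Delta(u)|+1/l,\label{eq:in}\\
|\err_\Delta(u)|&\le|u+b|+1/l,\qquad|\min\{u,u_*\}+b|\le|\err_{\Delta'}(u)|+1/l.\label{eq:out}
\end{align}
Lower all heights of the minimizer in Lemma~\ref{lem:shell} by $(\Delta-\Delta')/2$. The result is feasible, and by \eqref{eq:in} the minimum in \eqref{eq:reduced} is at most $\stress^*+n/l$.

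Finally, obtain $\hat X$ from $X'$ by raising all heights by $(\Delta-\Delta')/2$ and perturbing the directions as in Lemma~\ref{lem:jitter}, within the first $\poly(l)$ coordinates. We apply to each pair the first inequality of \eqref{eq:out} at $\tilde u$, then Lemma~\ref{lem:jitter}, and then the second inequality of \eqref{eq:out} at $u$. Summing over pairs with Minkowski's inequality gives
\[
\EE[\stress(\hat X)\mid X']\le\|D'-K(X')\|_F+2n/l+Cn\sqrt{\sigma/l}.
\]
Together with \eqref{eq:reduced} and $\sigma\ge1$, this completes the proof.
\end{proof}

\end{document}
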